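# Global synchronization through an environment can depend arbitrarily on the number of oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For identical oscillators coupled through an environment, Katriel showed that the linear stability of a synchronized oscillation is the same for all population sizes $n\ge2$. We show that there is no relation between different sizes when stability is replaced by attraction of almost all initial conditions. For every set $S$ of integers $n\ge 2$ we construct a $C^\infty$ system, with four-dimensional oscillators and a five-dimensional environment, whose synchronized oscillation is stable for all $n$ and attracts almost every solution exactly when $n\in S$. For the other sizes the environment comes to rest, from most initial conditions in a fixed range. We also prove that no algorithm decides whether a polynomial system with rational coefficients synchronizes from almost all initial conditions at every size. This holds for planar oscillators and an environment of fixed, large dimension.

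## 1. Introduction

This paper asks what the global behavior of a population of oscillators at one size says about its behavior at another. We consider $n$ identical oscillators that interact only through a common environment:

$$\dot x_k=f(x_k,y),\qquad 1\le k\le n,\tag{1.1}$$

$$\dot y=g(y)+\frac{\beta}{n}\sum_{j=1}^n h(x_j,y).\tag{1.2}$$

Here $x_k\in\mathbb R^d$, $y\in\mathbb R^p$, and $f,g,h$ are smooth. The standard example is a suspension of cells exchanging chemicals with a stirred medium, where $\beta$ measures the cell density. By a **system** we mean a fixed choice of $f,g,h,\beta$. Only the **size** $n$ varies, so the density is constant and the influence of one cell is of order $1/n$.

A **synchronized oscillation** is a nonconstant periodic solution with $x_1=\dots=x_n=x(t)$. If it exists for one size, it exists for all. We call a periodic solution **stable** if its Floquet multiplier $1$ is simple and all the others lie in the open unit disk. Katriel [9, Theorem 3.1] showed that a synchronized oscillation is stable at a size $n\ge2$ exactly when it is stable for $n=1$ and all multipliers of

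$$\dot w=f_x(x(t),y(t))w\tag{1.3}$$

lie in the open unit disk. Locally, therefore, two oscillators decide the matter for any number. He cautioned that global stability might hold for two oscillators and fail for more, and he posed the problem of finding criteria for global stability [9, Section 7].

The basin of a stable periodic orbit retracts onto that orbit, so it is never the whole of Euclidean space. We therefore say that the size $n$ **synchronizes globally** if Lebesgue-almost every initial condition in $\mathbb R^{nd+p}$ is attracted to the orbit of the given synchronized oscillation.

Several sufficient conditions for synchronization from general initial data are known. Russo and Slotine [15] use contraction. Polyanskiy, Rigollet and Yao [14] give a criterion valid for all $n$ for gradient phase models with pairwise coupling. They also give examples which fail when $n$ is large or divisible by $3$. Among other size effects, Komarov and Pikovsky [10] describe transitions that disappear as $n\to\infty$, and O'Keeffe [13] computes the size dependence of the basin of synchrony in a pulse-coupled model. These works leave open which sets of sizes can synchronize globally, and whether an exact test for all sizes exists. We answer both questions for the class (1.1),(1.2).

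*Every set of sizes occurs* (Theorem 4.1). Given $S\subset\{2,3,\dots\}$ and $\eta>0$, there is a $C^\infty$ system with $d=4$ and $p=5$ whose synchronized oscillation is always stable, and for which a size $n\ge2$ synchronizes globally if and only if $n\in S$. For $n\notin S$, the environment tends to a constant from all but a fraction $\eta/n$ of the initial conditions in a fixed range, although every oscillator keeps oscillating. For example, a population may produce a collective rhythm almost surely when its size is prime, and only rarely otherwise.

*There is no algorithmic criterion* (Theorem 6.1 and Corollary 6.1). From any Diophantine equation we construct a polynomial system of planar oscillators whose failing sizes are read off from the solutions of the equation. Global synchronization at all sizes is therefore undecidable for polynomial systems. Moreover, no computable function of the system bounds the first failing size.

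Both constructions rest on a state in which exactly one oscillator separates from the rest. Such states were found as attractors of phase models by Engelbrecht and Mirollo [7]. Electing a leader in order to count a population is a familiar idea in distributed computing [2, 6], where the agents are discrete and meet in pairs. Here it is done by a smooth flow that sees only averages.

Undecidability caused by quantifying over the size is known for spectral gaps [4]. It is also known, through Hilbert's tenth problem, for inequalities between power sums [1, 5]. For *normalized* power sums, which are the quantities available in (1.2), that inequality problem is decidable [1, Theorem 6.5]. Our reduction uses local maxima instead, because their stability can distinguish one oscillator from a cluster of two.

In section 2 we reduce a class of systems (1.1),(1.2) to phase equations. Section 3 gives the mechanism that isolates one oscillator, and section 4 uses it to realize every set of sizes. Section 5 treats gradient couplings, which we apply to Diophantine equations in section 6. Section 7 discusses the scope of the results.

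## 2. Reduction to phase equations

We write $\langle\cdot\rangle$ for the average over the $n$ oscillators, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

In our systems an oscillator has state $x=(z^1,\dots,z^s)\in\mathbb C^s$, with $s=1$ or $2$. Given smooth maps $\Omega:\mathbb C^s\times\mathbb R^p\to\mathbb R^s$ and $\psi:\mathbb C^s\to\mathbb R^p$, we take $\beta=1$ and

$$f^j(x,y)=\big(1-|z^j|^2+i\Omega^j(x,y)\big)z^j,\qquad g(y)=-y,\qquad h(x,y)=\psi(x)+D\psi(x)f(x,y).\tag{2.1}$$

Each amplitude $r=|z_k^j|$, and the difference $E=y-\langle\psi\rangle$, then satisfy

$$\dot r=r(1-r^2),\qquad \dot E=-E.\tag{2.2}$$

In particular, all solutions exist for $t\geq0$, and every $x_k$ and $y$ eventually obey a bound independent of $n$. On the invariant torus where $E=0$ and all amplitudes equal $1$, the angles $\phi\in\mathbb T^{sn}$ follow the **phase equations**

$$\dot\phi_k=X_k(\phi):=\Omega\big(e^{i\phi_k},\langle\psi\rangle\big).\tag{2.3}$$

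We call the coupling **weak** if $\|DX\|\le1/5$ for every $n$, in the operator norm of the maximum norm. Averaging has norm one. Hence the coupling is weak whenever the first derivatives of $\Omega$ are small enough on a fixed compact set.

**Lemma 2.1.** *Assume that the coupling is weak, and let $\Phi_t$ be the flow of (2.3).*

*(i) A stable periodic solution of (2.3) is a stable solution of (1.1),(1.2).*

*(ii) Fix $E(0)$ and positive initial amplitudes. There is a $C^1$ diffeomorphism $\Pi$ of $\mathbb T^{sn}$ such that the angles of the solution of (1.1),(1.2) satisfy $\operatorname{dist}\big(\phi(t),\Phi_t(\Pi(\phi(0)))\big)\to0$.*

*(iii) If an orbit of (2.3) attracts almost every solution of (2.3), it attracts almost every solution of (1.1),(1.2).*

*Proof.* By (2.2) the linearization is block triangular, with additional diagonal blocks $-2I$ and $-I$. This gives (i).

For (ii) we use the usual comparison of a perturbed flow with an unperturbed one. The constants here may depend on $n$. By (2.2),
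$$\dot\phi=X(\phi)+V(t,\phi),\qquad \|V(t,\cdot)\|_{C^1}=O(e^{-t}).$$
Gronwall's inequality gives $\|D\Phi_{\pm t}\|\le e^{t/5}$ and $\|D^2\Phi_t\|=O(e^{2t/5})$. The curve $\alpha(t)=\Phi_{-t}(\phi(t))$ solves
$$\dot\alpha=D\Phi_t(\alpha)^{-1}V(t,\Phi_t(\alpha)).$$
This vector field is $O(e^{-4t/5})$ in $C^0$ and $O(e^{-t/5})$ in $C^1$. Its solution maps therefore converge in $C^1$ to a map $\Pi$ with invertible derivative. Being homotopic to the identity, $\Pi$ is a diffeomorphism. The distance in (ii) is at most $e^{t/5}O(e^{-4t/5})$.

Part (iii) follows from (ii) and Fubini's theorem, using angles, amplitudes and $E$ as coordinates. ∎

We shall use a standard consequence of Łojasiewicz's theorem [12] and the center-stable manifold theorem; see [14, Section 2.1].

**Lemma 2.2.** *Every solution of the gradient ascent equation of a real-analytic function on a torus converges to a critical point. For almost every solution, the Hessian at the limit is negative semidefinite.*

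We also need the following well-known property of the Kuramoto flow.

**Lemma 2.3.** *Let $n\ge2$ and $Z_1=\langle e^{i\theta}\rangle$. Along almost every solution of*
$$\dot\theta_k=\operatorname{Im}(Z_1e^{-i\theta_k})\tag{2.4}$$
*we have $|Z_1|\to1$ as $t\to+\infty$ and $Z_1\to0$ as $t\to-\infty$.*

*Proof.* This is gradient ascent for $\frac n2|Z_1|^2$. At a critical point with $Z_1\ne0$, every phase equals $\arg Z_1$ or $\arg Z_1+\pi$. The first group is the larger, so it has at least two members. Moving two of them in opposite directions gives a negative second derivative. Moving one member of the second group, if there is one, gives a positive second derivative.

Now apply Lemma 2.2 to $\pm|Z_1|^2$. Forward convergence to $Z_1=0$ occurs only from the null set $\{Z_1=0\}$. ∎

## 3. A population that counts itself

Put $w=(1+\cos\vartheta)/2$, and consider

$$\dot\vartheta_k=\langle w\rangle\sin\vartheta_k-\langle\sin\vartheta\rangle(1+\cos\vartheta_k),\qquad 1\le k\le n.\tag{3.1}$$

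**Proposition 3.1.** *For every $n$ and almost every solution of (3.1), exactly one $\vartheta_k$ tends to $0$ and all the others tend to $\pi$. In particular,*
$$\langle w\rangle\to\frac1n,\qquad\langle w(1-w)\rangle\to0,\qquad\langle\sin\vartheta\rangle\to0.$$

Thus the exact size of the population can be read from an average of a bounded quantity.

*Proof.* We may assume that the initial angles are distinct and different from $\pi$. In the variables $u_k=\tan(\vartheta_k/2)$ we have $w=1/(1+u^2)$ and
$$\dot u_k=\langle w\rangle u_k-2\langle wu\rangle .$$
All the $u_k$ move by the same affine map. With $\tau=\int_0^t\langle w\rangle$, we can therefore write $u_k=e^\tau(v_k-c(\tau))$, where the $v_k$ are distinct constants. Setting $\sigma=e^{-2\tau}$ gives the planar system

$$\frac{dc}{d\tau}=2F(c,\sigma),\qquad\frac{d\sigma}{d\tau}=-2\sigma,\qquad 
F(c,\sigma)=\frac{\sum_j (v_j-c)\big(\sigma+(v_j-c)^2\big)^{-1}}{\sum_j\big(\sigma+(v_j-c)^2\big)^{-1}}.$$

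Since $F$ is a weighted mean of the numbers $v_j-c$, the function $c$ is bounded. If $\tau$ were bounded, the $u_k$ would be bounded and $\langle w\rangle$ would be bounded below, a contradiction. So $\tau\to\infty$.

Multiplying numerator and denominator by $\sigma+(v_j-c)^2$ shows that $F$ is analytic near $(v_j,0)$, with
$$F=v_j-c+O\big(\sigma+(v_j-c)^2\big).$$
Hence $(v_j,0)$ is a sink with double eigenvalue $-2$. Elsewhere on the line $\sigma=0$ we have $F=W/W'$, where $W(c)=\sum_j(v_j-c)^{-1}$. The remaining equilibria are thus the $n-1$ zeros of $W$. There $F_c=1$, so they are saddles whose unstable direction lies along $\sigma=0$.

At late times $c$ can cross a point where $F(\cdot,0)\neq0$ in one direction only. So $c$ converges, and its limit is an equilibrium. The stable manifold of a saddle contains just one orbit in $\sigma>0$, and that orbit meets $\sigma=1$ at most once. For fixed $v$, all but at most $n-1$ values of $c(0)$ therefore lead to a sink. Varying $c(0)$ moves $u(0)$ along a line parallel to $(1,\dots,1)$. By Fubini's theorem, almost every $u(0)$ leads to a sink.

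If the limit is $(v_j,0)$, then $c-v_j=O(e^{-3\tau/2})$. Hence $u_j\to0$, while $|u_k|\to\infty$ for $k\ne j$. ∎

## 4. Every set of sizes occurs

In this section $x=(z,\zeta)\in\mathbb C^2$. Let $\mathcal A=\{\frac12\le|z|\le2,\ \frac12\le|\zeta|\le2\}$, and let $\mathcal B$ be the unit ball of $\mathbb R^5$.

**Theorem 4.1.** *Let $S\subset\{2,3,\dots\}$ and $0<\eta<1$. There is a $C^\infty$ system of the form (2.1), with $d=4$ and $p=5$, which has the following properties.*

*(i) The isolated oscillator $\dot x=f(x,0)$ has a stable periodic solution, and the system has a synchronized oscillation which is stable for every $n$.*

*(ii) Every size $n\in S$ synchronizes globally.*

*(iii) Let $n\ge2$ and $n\notin S$. For all initial conditions in $\mathcal A^n\times\mathcal B$ outside a set of relative Lebesgue measure at most $\eta/n$, the environment $y(t)$ tends to a constant and $\langle z\rangle\to0$, while $|z_k|\to1$ and $\frac{d}{dt}\arg z_k\to1$ for every $k$.*

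Stability and global synchronization at all sizes but one thus say nothing about global synchronization at the remaining size. The exceptional set in (iii) cannot be null in our system, since it contains the initial conditions near the stable synchronized state.

The angle $\theta=\arg z$ will be the phase of the oscillation. The angle $\vartheta=\arg\zeta$ follows (3.1) as long as the phases are not nearly equal. The resulting count decides whether the phases attract or repel one another.

The difficulty is that the count can be wrong for a long time. If two oscillators are nearly tied, a population of size $n$ imitates one of size $n/2$. We must bound the effect of all such errors uniformly in $n$.

*Proof of Theorem 4.1.* **The system.** Write $y=(Y,y_1,y_2,y_3)\in\mathbb C\times\mathbb R^3$. Choose a smooth $\varphi:\mathbb R\to[0,1]$ which equals $1$ near $0$ and is supported in $[-\frac1{10},\frac1{10}]$. Put $s_m=1$ for $m\in S$ and $s_m=-1$ otherwise, and define

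$$\kappa(y)=\sum_{m\ge2}s_me^{-m}\,\varphi\big(m^2(y_1-1-\tfrac1m)\big)\,\varphi(m^2y_3).$$

The terms have disjoint supports, and the series converges with all its derivatives.

Let $0<\gamma\le\frac1{12}$. Choose smooth functions $\chi_1,\chi_2$ of $|Y|$, with values in $[0,1]$, such that

- $\chi_1=0$ for $|Y|\le1-4\gamma$, and $\chi_1=1$ for $|Y|\ge1-3\gamma$;
- $\chi_2=0$ for $|Y|\le1-2\gamma$, and $\chi_2=1$ for $|Y|\ge1-\gamma$.

Set
$$K=\chi_1+(1-\chi_1)\kappa,\qquad a=(1-\chi_2)(y_1-1)-\chi_2,\qquad b=(1-\chi_2)y_2 .$$
Where $|z|,|\zeta|\ge\frac12$, define
$$\psi=\big(e^{i\theta},\,1+w,\,\sin\vartheta,\,w(1-w)\big),$$
$$\Omega^1=1+\varepsilon^2K(y)\operatorname{Im}(Ye^{-i\theta}),\qquad
\Omega^2=\varepsilon\big[a(y)\sin\vartheta-b(y)(1+\cos\vartheta)\big].$$
Extend the functions of $\theta$ and $\vartheta$ in these formulas smoothly to $\mathbb C^2$. We shall choose $\gamma$ first and then $\varepsilon$. For small $\varepsilon$ the coupling is weak.

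In the variable $u=\tan(\vartheta/2)$, the equation for the second angle is

$$\dot u_k=\varepsilon\big(a(y)u_k-b(y)\big).\tag{4.1}$$

We write $Z_1=\langle e^{i\theta}\rangle$ and $R=|Z_1|$.

**Proof of (i).** At $y=0$ the angles obey $\dot\theta=1$ and $\dot\vartheta=-\varepsilon\sin\vartheta$, so there is a stable cycle. The phase equations have the solution $\theta_k=t$, $\vartheta_k=0$. Near it they read
$$\dot\theta_k=1+\varepsilon^2\operatorname{Im}(Z_1e^{-i\theta_k}),\qquad \dot\vartheta_k=-\varepsilon\sin\vartheta_k.$$
This solution is stable, and Lemma 2.1(i) applies.

**The phase equations, and proof of (ii).** Along a solution of (2.3), the vector $(\theta_k-t)_k$ stays on one orbit of (2.4). Its time parameter on that orbit is $\varepsilon^2\int_0^tK$. Call the solution *typical* if this orbit has both limits of Lemma 2.3, no $\vartheta_k(0)$ equals $\pi$, and Proposition 3.1 applies to $\vartheta(0)$. Almost every solution is typical. For a typical solution there are two cases.

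Suppose that $R\ge1-3\gamma$ at some time. Since $R$ does not decrease while $K=1$, we have $K=1$ from then on, and $R\to1$. Eventually $\dot u_k=-\varepsilon u_k$, so the solution converges to the synchronized oscillation.

Otherwise $\chi_2=0$ at all times, and $\vartheta$ follows (3.1) at speed $\varepsilon$. By Proposition 3.1,

$$(y_1,y_2,y_3)\to(1+\tfrac1n,0,0),\qquad\text{and eventually}\quad\kappa=s_ne^{-n}.\tag{4.2}$$

If $n\in S$, this gives $K\ge e^{-n}$ at late times, so $R\to1$, a contradiction. Only the first case occurs for $n\in S$, and Lemma 2.1(iii) gives (ii).

If $n\notin S$ and a typical solution has $\limsup R<1-4\gamma$, then (4.2) holds and eventually $K=-e^{-n}$. The orbit of (2.4) is then followed backward, so

$$Z_1\to0,\qquad y\to(0,1+\tfrac1n,0,0).\tag{4.3}$$

**A bound on false counts.** We claim that for $n\notin S$, $n\geq 2$, and every configuration,

$$\max\{\kappa(\langle\psi\rangle),0\}\le C\,\langle w\rangle\,\frac1{n^2}\,\#\{(j,k):j\ne k,\ |u_j-u_k|\le2\},\tag{4.4}$$

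where $C$ is an absolute constant. Indeed, if $\kappa>0$, then for some $m\in S$
$$\kappa\le e^{-m},\qquad|\langle w\rangle-\tfrac1m|\le\frac1{10m^2},\qquad\langle w(1-w)\rangle\le\frac1{10m^2}.$$
Let $l$ be the number of oscillators with $w\ge\frac12$, that is, with $|u|\le1$. Since $|\mathbf 1_{w\ge1/2}-w|\le2w(1-w)$, we obtain
$$\Big|\frac ln-\frac1m\Big|\le\frac3{10m^2}.$$
This excludes $l=0$. It also excludes $l=1$, because $n\ne m$ implies $|\frac1n-\frac1m|\ge\frac1{m(m+1)}\ge\frac2{3m^2}$. Therefore
$$\frac{l(l-1)}{n^2}\ge\frac12\Big(\frac ln\Big)^2\ge\frac1{8m^2},\qquad \langle w\rangle\ge\frac1{2m}.$$
As $m^3e^{-m}$ is bounded, (4.4) follows.

**Proof of (iii).** Choose the initial condition uniformly in $\mathcal A^n\times\mathcal B$. The $2n$ angles are then independent and uniform. Put
$$\Lambda=\frac1{n^2}\sum_{j\ne k}\log^+\frac1{|u_j(0)-u_k(0)|}.$$
Each difference has a bounded density, so the summands have bounded second moments. Summands with disjoint index pairs are independent. Thus $\Lambda$ has bounded mean and variance $O(1/n)$. By Chebyshev's inequality there is an $M$ such that $\mathbb P(\Lambda>M)\le\eta/2n$ for all $n$.

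Next, $\mathbb E R(0)^4\le2/n^2$, so $\mathbb P(R(0)>\frac12)\le\eta/2n$ for $n\ge64/\eta$. For each of the finitely many other $n\ge2$ we have $R(0)<1$ almost surely. We can therefore fix $\gamma$ so that $\mathbb P(R(0)>1-6\gamma)\le\eta/2n$ for all $n\ge2$.

Consider a solution of the full system with $\Lambda\le M$ and $R(0)\le1-6\gamma$. The oscillators remain in $\mathcal A$, and $|y-\langle\psi\rangle|\le Ce^{-t}$. Here and below, constants do not depend on $n$ or on $\varepsilon\le1$. As long as $R\le1-5\gamma$,
$$a(y)=\langle w\rangle+O(e^{-t}),\qquad K(y)=\kappa(\langle\psi\rangle)+O(e^{-t}).$$
With $\tau=\varepsilon\int_0^t\langle w\rangle$, equation (4.1) gives
$$|u_j-u_k|\ge C^{-1}e^\tau|u_j(0)-u_k(0)|.$$
The pair $(j,k)$ is therefore counted in (4.4) only while $\tau\le C+\log^+(1/|u_j(0)-u_k(0)|)$. Moreover,
$$\frac{d}{dt}R^2=2\varepsilon^2K(y)\big\langle\operatorname{Im}(Ye^{-i\theta})\operatorname{Im}(Z_1e^{-i\theta})\big\rangle\le2\varepsilon^2\max\{\kappa(\langle\psi\rangle),0\}+C\varepsilon^2e^{-t}.$$
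We insert (4.4) and integrate, using $d\tau=\varepsilon\langle w\rangle\,dt$. The result is
$$R(t)^2\le R(0)^2+C\varepsilon(1+\Lambda).$$
Fix $\varepsilon$ so small that $C\varepsilon(1+M)<(1-5\gamma)^2-(1-6\gamma)^2$. Then $R$ never reaches $1-5\gamma$.

By Lemma 2.1(ii) and Fubini's theorem, the solution is almost surely asymptotic to a typical solution of the phase equations. That solution has $\limsup R\le1-5\gamma$, so (4.3) holds for both. Finally, $Y\to0$ gives $\dot\theta_k\to1$. ∎

## 5. Gradient coupling of planar oscillators

The function $\kappa$ above is not analytic. To obtain polynomial systems we use a different mechanism.

Take $s=1$ and $\psi(z)=(z,z^2,\dots,z^L)$ in (2.1), with $L\ge2$. Write $Z=(Z_1,\dots,Z_L)$, where $Z_l=\langle e^{il\theta}\rangle$. Let $G$ be a real polynomial on $\mathbb C^L=\mathbb R^{2L}$ which is **invariant**, that is, unchanged by the rotations $Z_l\mapsto e^{il\alpha}Z_l$. Put

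$$\Omega(z,y)=1+\varepsilon\,dG(y)\big[(ilz^l)_{l=1}^L\big].\tag{5.1}$$

Invariance gives $dG(0)=0$. The isolated oscillator is therefore the Poincaré oscillator $\dot z=(1+i-|z|^2)z$.

Define the trigonometric polynomial $U^G_Z(\phi)=dG(Z)[\psi(e^{i\phi})]$. The phase equations are
$$\dot\theta_k=1+\varepsilon\,(U_Z^G)'(\theta_k)=1+\varepsilon n\,\frac{\partial}{\partial\theta_k}G(Z(\theta)),$$
which is gradient ascent in a rotating frame. The Hessian of $G(Z(\theta))$ in a direction $\xi\in\mathbb R^n$ is

$$\big\langle(U_Z^G)''(\theta)\,\xi^2\big\rangle+d^2G(Z)[Z_\xi,Z_\xi],\qquad Z_\xi=\big(\langle il\,e^{il\theta}\xi\rangle\big)_{l=1}^L.\tag{5.2}$$

Call a critical point $\theta$ a **summit** if its Hessian is negative semidefinite. Call the summit **nondegenerate** if the kernel consists only of the common rotations. For weak coupling, a nondegenerate summit gives a stable periodic solution of (1.1),(1.2), by Lemma 2.1(i).

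**Lemma 5.1.** *At a summit, an arc on which $(U^G_Z)''>0$ contains at most one oscillator.*

*Proof.* Every oscillator lies at a zero of $(U_Z^G)'$, so two oscillators in the arc would coincide. Moving them in opposite directions gives $Z_\xi=0$ and makes (5.2) positive. ∎

The next lemma confines the summits to a small set, uniformly in $n$. Its proof uses the test directions $(\cos\theta_k)$ and $(\sin\theta_k)$, which are familiar from the study of Kuramoto landscapes; see [11]. Norms of polynomials are taken on the closed unit polydisc.

**Lemma 5.2.** *Let $F_1,\dots,F_4$ be invariant real polynomials. There are constants $\lambda,C>0$, depending only on $L$ and on a bound for the $C^2$ norms of the $F_i$, with the following property. Put*
$$\rho=|Z_1|^2,\qquad Q=\lambda\sum_iF_i^2,\qquad G=\rho^2+\rho Q+B,$$
*where $B$ is an invariant real polynomial with $\|B\|_{C^2}\le\lambda$. Then, for every $n$, the synchronized configurations are nondegenerate summits, and at every other summit*
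$$\rho+Q\le C\big(|dB(Z)|+|d^2B(Z)|\big).\tag{5.3}$$

*Proof.* At a synchronized configuration the partial derivatives of $G$ are equal and sum to zero, so they vanish. For $\langle\xi\rangle=0$, the Hessian there is $(-4+O(\lambda))\langle\xi^2\rangle$. This proves the first assertion for small $\lambda$.

Consider a summit with $\rho\ge\frac14$. In the $C^2$ norm,
$$U_Z^G(\phi)=4\rho^{3/2}\cos(\phi-\arg Z_1)+O(\lambda).$$
For small $\lambda$ its derivative has exactly two zeros, and at one of them $(U_Z^G)''\ge\frac14$. Suppose an oscillator lay there, and move it alone. Since $\rho^2$ is a convex function of $Z$, the value of (5.2) would be at least $\frac1{4n}-\frac{C\lambda}{n^2}>0$. So all oscillators lie at the other zero, and the summit is synchronized.

Now consider a summit with $\rho<\frac14$. Let $\mathcal L$ denote the sum of the Hessians in the two directions $(\cos\theta_k)_k$ and $(\sin\theta_k)_k$. From $\rho=n^{-2}\sum_{j,k}\cos(\theta_j-\theta_k)$ we get
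$$\mathcal L\rho=-\frac1{n^2}\sum_{j,k}\cos(\theta_j-\theta_k)\big(2-2\cos(\theta_j-\theta_k)\big)=1+|Z_2|^2-2\rho\ge\tfrac12 .$$
We also have $|d\rho|\le C\sqrt\rho$, $|dQ|\le C\sqrt{\lambda Q}$ and $|\mathcal LQ|\le C\lambda$. For small $\lambda$, the product rule gives
$$\mathcal L(\rho^2+\rho Q)\ge\rho+\tfrac12Q-C\lambda\rho-C\sqrt{\lambda\rho Q}\ge\tfrac14(\rho+Q).$$
At a summit $\mathcal LG\le0$. Since $|\mathcal LB|\le C(|dB|+|d^2B|)$ by (5.2), we obtain (5.3). ∎

## 6. Application to Diophantine equations: undecidability

For a polynomial $P\in\mathbb Z[t_1,\dots,t_\nu]$ with $\nu\ge1$, put
$$\mathcal N_P=\big\{5+3(t_1+\dots+t_\nu)\ :\ t\in\mathbb Z_{\ge0}^\nu,\ P(t)=0\big\}.$$

**Theorem 6.1.** *From $P$ one can compute a system of the form (2.1),(5.1), with $d=2$ and $p=2\cdot3^{\nu+2}$, whose right-hand sides are polynomials with rational coefficients, and which has the following properties.*

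*(i) The synchronized oscillation $z_k=e^{it}$ is stable for every $n$.*

*(ii) Every size $n\notin\mathcal N_P$ synchronizes globally.*

*(iii) For every $n\in\mathcal N_P$ there is a stable periodic solution with $|z_k|=1$ and $\sum_kz_k=0$. In particular, $n$ does not synchronize globally.*

For $P=t_1-j$ with $j\ge0$, the only failing size is $5+3j$. For $P=(t_1+2)(t_2+2)-t_1-t_2-t_3$, the failing sizes are the numbers $5+3j$ with $j$ composite.

**Corollary 6.1.** *Consider polynomial systems with rational coefficients, $d=2$ and $p=2\cdot3^{11}$, in which $z_k=e^{it}$ is a synchronized oscillation that is stable for every $n$. No algorithm decides whether all sizes synchronize globally. No computable function of the system bounds the smallest failing size whenever one exists.*

*Proof.* By Matiyasevich's nine unknowns theorem, proved in [8], no algorithm decides whether a given $P\in\mathbb Z[t_1,\dots,t_9]$ has a zero in nonnegative integers. By Theorem 6.1, all sizes synchronize globally exactly when there is no such zero. A computable bound on the first failing size would reduce the existence of a zero to a finite search. ∎

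To prove the theorem, we encode the zeros of $P$ by configurations on the circle. We then make these configurations summits, and show that for $n\notin\mathcal N_P$ no competing summit appears.

**The encoding.** Let $q=3^{\nu+1}$, $L=3q$ and $Z_0=1$, and let $D\ge1$ bound the degree of $P$. Define
$$c_0=\tfrac14|Z_{q+1}|^2,\qquad c_s=\frac{3^s}{4q}\sum_{l=0}^{2q/3^s-1}(-1)^l\,|Z_{3^sl}|^2\quad(1\le s\le\nu+1),$$
and
$$F_1=1-|Z_{2q}|^2,\qquad F_2=(c_{\nu+1}+c_0)^2-c_0,\qquad F_3=c_{\nu+1}-c_\nu-3c_0,$$
$$F_4=(3c_0)^D\,P\Big(\frac{c_1-c_0}{3c_0},\dots,\frac{c_\nu-c_{\nu-1}}{3c_0}\Big).$$
These are invariant polynomials with rational coefficients.

A **lattice configuration** is one with $z_k^{2q}=1$ for all $k$. On such a configuration $F_1=0$. The oscillators fall into two classes, according to whether $z_k^q=1$ or $z_k^q=-1$. After a rotation by $\pi/q$ if necessary, the first class holds a fraction $m\le\frac12$ of the population. We always make this normalization, and call the first class the **minority**.

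Summing a geometric series shows that, for $s\ge1$,

$$n^2c_s=\#\big\{\{j,k\}:\ (z_j/z_k)^{3^s}=-1\big\}.\tag{6.1}$$

In particular $c_\nu\ge0$ and $c_{\nu+1}=m(1-m)$, which gives

$$F_2=(c_0-m^2)\big(c_0-(1-m)^2\big).\tag{6.2}$$

Call a lattice configuration **admissible** if $m>0$ and $Z_1=F_2=F_3=F_4=0$.

**Lemma 6.1.** *In an admissible configuration the whole minority lies at one point. An admissible configuration of size $n$ whose minority is a single oscillator exists if and only if $n\in\mathcal N_P$.*

*Proof.* Let $M$ be the sum of $z_k/n$ over the minority. Then $Z_{q+1}=2M-Z_1$. If $Z_1=0$, it follows that $c_0=|M|^2\le m^2$. By (6.2), $F_2=0$ is then equivalent to $|M|=m$, which says that the minority lies at one point.

Suppose now that the minority is one oscillator, and rotate it to $z=1$. Since $q$ is odd, the others lie at the points $-\omega^j$, where $\omega=e^{2\pi i/q}$ and $0\le j<q$. Let $n_j$ be their multiplicities. The minimal polynomial of $\omega$ is $1+X^{q/3}+X^{2q/3}$. Hence $Z_1=0$ holds exactly when the sequence $n_j-\delta_{j0}$ has period $q/3$. Equivalently, the configuration consists of the points $1$ and $-1$ together with equilateral triangles in the class $z^q=-1$.

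The *type* of such a triangle is the least $s\ge1$ for which its vertices satisfy $z^{3^s}=-1$. Every type $1,\dots,\nu+1$ is available. Let $t_s$ be the number of triangles of type $s$. A pair counted in (6.1) has one member in each class, so it contains the oscillator at $1$. Therefore
$$n^2c_s=1+3(t_1+\dots+t_s),$$
and this holds for $s=0$ as well. Consequently
$$F_3=\frac{3(t_{\nu+1}-1)}{n^2},\qquad F_4=\Big(\frac3{n^2}\Big)^DP(t_1,\dots,t_\nu),\qquad n=2+3\sum_{s=1}^{\nu+1}t_s .$$
Both implications follow. ∎

**The trap.** Define the invariant polynomials
$$I=1-\tfrac32|Z_q|^2+\tfrac12|Z_{3q}|^2,\qquad J=\operatorname{Im}\big(Z_{2q}\overline{Z_q}^{\,2}\big),\qquad T=I^2-5J^2 .$$
The next lemma says that $T$ pushes apart oscillators sharing a minority point, but holds a lone oscillator in place.

**Lemma 6.2.** *At a lattice configuration, $T=16m^2(1-m)^2$. Moreover:*

*(i) If $m\le\frac13$, then $(U_Z^T)''\ge m$ on the arcs of angular radius $1/(4q)$ about the $q$-th roots of unity.*

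*(ii) If $m=1/n\le\frac15$, the configuration is a nondegenerate summit of $T$.*

*Proof.* We have $Z_q=Z_{3q}=2m-1$ and $Z_{2q}=1$. So $J=0$ and $I=\mu$, where $\mu=4m(1-m)$. It follows that
$$U_Z^T(\phi)=2\mu(1-2m)(3\cos q\phi-\cos3q\phi).$$
On the stated arcs $9\cos3q\phi-3\cos q\phi\ge3$, which gives (i).

For (ii), displace the angles $q\theta_k$. By invariance we may assume that the displacements of the majority have mean zero. Let $v$ be their mean square, and let $\xi$ be the displacement of the lone oscillator.

The function $I$ is the average, over ordered pairs, of $1-\frac32\cos\Delta+\frac12\cos3\Delta$, where $\Delta=q\theta_j-q\theta_k$. To second order this kernel is $-\frac32\Delta^2$ near $0$ and $2+\frac32(\Delta-\pi)^2$ near $\pi$. Hence, to second order,
$$I=\mu\big(1+\tfrac34\xi^2\big)-3(1-m)(1-2m)v .$$
To first order, $Z_q=2m-1+im\xi$ and $Z_{2q}=1+2im\xi$, so $J=\mu(1-2m)\xi$. Thus, to second order,
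$$T=\mu^2-\mu^2\big(5(1-2m)^2-\tfrac32\big)\xi^2-6\mu(1-m)(1-2m)v.$$
For $m\le\frac15$ we have $5(1-2m)^2\ge\frac95>\frac32$, which proves (ii). ∎

*Proof of Theorem 6.1.* Take a rational $\lambda$ as in Lemma 5.2. Let $D'$ bound the degrees of $F_1,\dots,F_4$, and put $N=qD'$. We use

$$G=\rho^2+\rho Q+B,\qquad B=\delta^4\,T^{4N+2},$$

with a small rational $\delta>0$. Note that $G\ge0$. We require $\|B\|_{C^2}\le\lambda$, and impose finitely many further upper bounds on $\delta$ below. We then choose a rational $\varepsilon>0$ for which the coupling is weak.

Constants $C$ now depend only on $P$, and not on $\delta$, $n$ or the configuration. Like those of Lemma 5.2, they come from bounds on explicit polynomials and their derivatives on the polydisc. No compactness argument is involved, so suitable $\lambda$, $\delta$ and $\varepsilon$ can be computed from $P$.

Part (i) follows from Lemma 5.2. For (iii), take the configuration with a one-oscillator minority given by Lemma 6.1. There $\rho^2+\rho Q$ vanishes to fourth order, $T>0$, and $n\ge5$. By Lemma 6.2(ii), the configuration is a nondegenerate summit of $G$. It has $Z_1=0$, as required.

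For (ii) we prove the following claim:

*If there is a non-synchronized summit of size $n$ with $G>0$, then $n\in\mathcal N_P$.*

The claim suffices. Indeed, a gradient ascent trajectory converging to a point with $G=0$ has $G=0$ throughout, so it starts in the null set $\{Z_1=0\}$. For $n\notin\mathcal N_P$, Lemmas 2.2 and 2.1(iii) then give global synchronization.

Let $\theta$ be a summit as in the claim, and put $r=\delta|T|^N$ there. By (5.3),

$$\rho+Q\le Cr^4.\tag{6.3}$$

If $T=0$, this would give $G=0$. So $T\ne0$.

*Step 1: the summit is close to a lattice configuration.* By (6.3), $|Z_1|$ and all the $|F_i|$ are at most $Cr^2$. Rotate so that $Z_{2q}\ge0$. Then $\langle1-\cos2q\theta\rangle\le F_1$.

Round each angle to a nearest multiple of $\pi/q$. This gives a lattice configuration $\theta^\circ$. We mark its quantities by $\circ$ and write $m$ for its minority fraction, rotating both configurations by $\pi/q$ if necessary. We have

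$$\langle|\theta-\theta^\circ|^2\rangle\le Cr^2,\qquad|Z-Z^\circ|+|Z_1^\circ|+\sum_i|F_i^\circ|\le Cr.\tag{6.4}$$

In particular $|T-T^\circ|\le C\delta|T|$. Since $T^\circ=16m^2(1-m)^2$, for small $\delta$ we get

$$m>0,\qquad 2m^2\le T\le32m^2,\qquad r\le C\delta m^{2N}.\tag{6.5}$$

*Step 2: $m\le\frac13$.* If $c_0^\circ<m^2$, then (6.2) gives $F_2^\circ\ge(m^2-c_0^\circ)^2$. So in every case $c_0^\circ\ge m^2-C\sqrt r$. Using $c_\nu^\circ\ge0$ and the bound on $F_3^\circ$, we find
$$m(1-m)\ge3m^2-C\sqrt\delta .$$
For small $\delta$ this forces $m\le\frac13$.

*Step 3: the size is at most $2q/m$.* By (6.3),
$$|d(\rho^2+\rho Q)|\le C(\rho+Q)^{3/2}\le Cr^6.$$
Also $dB=(4N+2)r^4T\,dT$ and $r\le CT$. With (6.4) this gives, in the $C^2$ norm,
$$U_Z^G=(4N+2)\,r^4T\,\big(U^T_{Z^\circ}+O(r)\big).$$
By (6.5) and Lemma 6.2(i), for small $\delta$ we have $(U_Z^G)''>0$ on the $q$ arcs of that lemma. By Lemma 5.1, each of these arcs contains at most one oscillator.

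Call an oscillator *stray* if $|\theta_k-\theta_k^\circ|>1/(4q)$. By (6.4) and (6.5), the fraction of strays is at most $Cr^2\le m/(4q)$. A member of the minority either lies in one of the arcs or is a stray. So $m\le q/n+m/2$, that is,

$$n\le 2q/m.\tag{6.6}$$

The number of strays is now at most $nm/(4q)\le\frac12$. Hence there are none.

*Step 4: the lattice configuration is admissible.* Let $\alpha$ be one of $Z_1^\circ,F_2^\circ,F_3^\circ,F_4^\circ$. It is a polynomial of degree at most $D'$ in the $Z_l^\circ$ and their complex conjugates, with rational coefficients. Let $\ell$ be a common denominator of these coefficients. Then $\ell n^{D'}\alpha$ is an algebraic integer in $\mathbb Q(e^{i\pi/q})$, a field of degree at most $q$.

The Galois conjugates of $\alpha$ are values of the same polynomial at other lattice configurations, so they are bounded by $C$. A nonzero algebraic integer has norm at least $1$ in absolute value. If $\alpha\ne0$, then by (6.6)
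$$|\alpha|\ge C^{-1}n^{-qD'}\ge C^{-1}m^N .$$
For small $\delta$ this contradicts (6.4) and (6.5). So $\alpha=0$, and $\theta^\circ$ is admissible.

By Lemma 6.1, the minority of $\theta^\circ$ lies at one point. Since there are no strays, the corresponding oscillators of $\theta$ lie in one arc. By Step 3 there is only one of them. Lemma 6.1 now gives $n\in\mathcal N_P$, which proves the claim and the theorem. ∎

## 7. Discussion

The competing periodic solutions of Theorem 6.1 contain an oscillator that would be unstable if the environment were prescribed. It is held in place by its own influence on the environment. The usual decomposition of perturbations of a cluster state (see [3], and [9] for one cluster) shows that such an oscillator is unavoidable.

**Proposition 7.1.** *Suppose that infinitely many sizes of a smooth system (1.1),(1.2) synchronize globally. Then every stable non-synchronized periodic solution, at any size, contains an oscillator $x_j(t)$ which coincides with no other, and for which (1.3), with $x=x_j$, has a multiplier of modulus at least $1$.*

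*Proof.* Let the size be $n_0$. If two oscillators coincide, opposite perturbations of them solve (1.3) and leave the environment unchanged. Their multipliers therefore lie in the open unit disk.

Suppose that this were true of every oscillator. The periodic solution, its stability, and this property all persist when the weights $1/n_0$ in (1.2) are replaced by nearby weights $m_j$. For every large $n$ we can take $m_j=n_j/n$, with positive integers $n_j$ summing to $n$. Replace oscillator $j$ by $n_j$ copies. The linearization at size $n$ splits into that of the weighted system and $n_j-1$ copies of (1.3) for each $j$. So every large size has a stable non-synchronized periodic solution, a contradiction. ∎

Our systems are specially designed, and we do not claim that their behavior is generic. In both constructions $h$ depends on $y$, as (1.2) permits. The system of Theorem 4.1 is not analytic, and the count acts through a force of order $e^{-n}$, so the effect is very slow for large populations. In Theorem 6.1 we give no lower bound for the basin of the competing solution. We do not know whether either phenomenon occurs for the pairwise equations $\dot\theta_k=\frac1n\sum_j\Gamma(\theta_k-\theta_j)$.

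For the general class (1.1),(1.2), the local and the global problems are of different kinds. Linear stability is decided at $n=2$. Global synchronization can be prescribed independently at each size for smooth systems. For polynomial systems, any algorithmically checkable sufficient condition for global synchronization at all sizes must miss some systems that have this property.
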